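# Counting the Clusters of a Finite Mixture by Unpenalized Convex Likelihood on a Bounded Parameter Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing a mixture likelihood over all mixing distributions is a convex problem. Labeling each observation with its most probable atom then yields a cluster number without a penalty, a threshold or a merging step. We prove that this number is consistent in the following setting. The data come from a fixed finite mixture whose parameters are interior to a compact box, and each component is the most probable one with positive probability. The component family is smooth and strongly identifiable, and its likelihood ratios and their derivatives have a square-integrable envelope. Gaussian, Student and logistic location families and Poisson families qualify, in any fixed dimension.

Consistency follows from a limit theorem for the whole estimator. Each true component receives exactly one atom, at distance $O_P(n^{-1/2})$. The number of remaining atoms converges in distribution to an unbounded random variable, but none of them receives an observation. Under a stronger dominance condition, the cluster number is also consistent for step functions on a randomly shifted grid of mesh $O(n^{-1/2})$. Square integrability cannot be replaced by a lower moment. For one exponential component, the count is consistent if the largest permitted mean is less than twice the true mean, and inconsistent if it is more.

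## 1 Introduction

Likelihood alone seems unable to choose the number of components of a mixture, because an extra component never lowers it. Existing remedies follow three main routes. Penalized methods charge for each component [5, 10] or for the distances between components [14]. Bayesian methods rely on the prior: suitable Dirichlet weights empty the surplus components [19], whereas Dirichlet process mixtures are inconsistent for their number [16]. Post-processing methods merge close atoms and delete light ones, at thresholds calibrated to a convergence rate [6].

Xu, Zhu and Zhang [20] advocate a fourth route, which extends the convex clustering of [12]. They maximize the unpenalized likelihood over step functions, assign each observation to its most probable cell, and count the occupied cells. They expect this to select the cluster number, but do not analyze the count. As the partition is refined, their program becomes the nonparametric maximum likelihood problem of Kiefer and Wolfowitz [11].

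The strongest results on that estimator under a finite mixture do not decide whether the count is right. For Gaussian and Poisson mixtures on a bounded set, Zhang and Volgushev [21] prove a parametric rate for the density and an $n^{-1/4}$ Wasserstein rate for the mixing distribution. For Gaussian mixtures on a cube, Han, Shen and Wu [7] prove that the number of atoms is bounded in probability. They ask whether it converges in distribution, and whether the bound extends to other families such as the Poisson. Both results allow a component to split into two equally heavy atoms at distance $n^{-1/4}$, the scale familiar from overfitted mixtures [3]. The labeling rule would then cut one cluster in half.

In this paper we show that, for a fixed finite mixture on a compact box and under conditions (A1)–(A3) below, splitting has vanishing probability. We find the joint limit law of all atoms and weights. This answers the first question of [7], extends their finite-mixture bound to every family satisfying the conditions, and gives root-$n$ estimates of the components. The number of atoms is inconsistent for the number of components. The number of occupied atoms is consistent, provided the Bayes classifier itself uses every component.

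Several ingredients have precedents. Gaussian limits over a cone of scores are used for mixture likelihood ratios in [1]. The relation between face dimension and the divergence of a cone projection appears in [15]. Stability of a support under a nondegenerate dual certificate is an argument of [4]. Nondegeneracy at a fixed sample size is proved for univariate Gaussian mixtures in [17]. The new step concerns the limit problem at the true atoms, where a split would impose one more equation than there are unknowns.

Section 2 defines the estimator and the conditions. Section 3 states the results, Section 4 checks the conditions for standard families, and Section 5 discusses the scope. The proofs are in the supplement.

## 2 Clustering by a Convex Likelihood Program

Let $g(x|\theta)$ be densities on a standard Borel space, indexed by $\theta$ in an open set $U\subset\mathbb R^p$. Let $\Theta\subset U$ be a compact box with nonempty interior. For a probability measure $G$ on $\Theta$, put $f_G=\int g(\cdot|\theta)\,dG(\theta)$. The observations $X_1,\dots,X_n$ are independent with law $P$ and density
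$$f=f_{G^*},\qquad G^*=\sum_{j=1}^k\pi_j\delta_{\theta_j}.$$
The $\pi_j$ are positive and the $\theta_j$ are distinct interior points of $\Theta$. They and $k$ are unknown and do not depend on $n$.

### 2.1 The Convex Program

Let $\hat G$ be any measurable choice of solution to
$$\max_G\ \sum_{i=1}^n\log f_G(X_i).\tag{1}$$
Solutions are characterized [13] by
$$\frac1n\sum_{i=1}^n\frac{g(X_i|\theta)}{f_{\hat G}(X_i)}\le1\ \text{ on }\Theta,\quad\text{with equality on }\operatorname{supp}\hat G.\tag{2}$$
The step function program of [20] restricts $G$ to a finite grid with one point for each cell. Its solutions satisfy (2) on that grid.

### 2.2 The Labels and Their Number

Given $G=\sum_l\omega_l\delta_{v_l}$, label $X_i$ with an atom maximizing $\omega_lg(X_i|v_l)$, breaking ties arbitrarily. This is rule (14) of [20]. Let $\hat k(G)$ be the number of labels used.

The Bayes classifier applies the same rule to $G^*$. Its posterior probabilities are $\rho_j(x)=\pi_jg(x|\theta_j)/f(x)$.

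**Definition 1.** Component $j$ is *$c$-dominant* if $P(\rho_j>c\max_{l\ne j}\rho_l)>0$, where an empty maximum is zero. It is *visible* if it is 1-dominant.

Visibility requires no minimum separation. For example, every component of an equally weighted Gaussian location mixture is visible.

### 2.3 Conditions on the Components

**(A1)** $g(x|\theta)$ is positive and has $p+3$ continuous derivatives in $\theta\in U$.

**(A2)** The envelope
$$B(x)=\max_{|\alpha|\le p+3}\ \sup_{\theta\in U}\frac{|\partial_\theta^\alpha g(x|\theta)|}{f(x)}$$
belongs to $L^2(P)$.

**(A3)** If a Schwartz distribution $T$ of order at most three, supported in $\Theta$, satisfies $T(g(x|\cdot))=0$ for almost every $x$, then $T=0$.

Condition (A3) is what we mean by strong identifiability. It concerns mixtures of the components and of their first three derivatives.

## 3 Statistical Properties of the Cluster Number

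This section addresses four questions.

1. Where does the solution of (1) place its atoms?
2. Is the number of labels consistent?
3. Does consistency survive the passage to a finite grid?
4. Is the moment condition (A2) needed?

### 3.1 The Limit Law of the Atoms

Fix a smooth function $\chi$ with compact support in $U$ that equals one near $\Theta$. Put $s_\theta(x)=\chi(\theta)g(x|\theta)/f(x)$. For a functional $T$ acting in $\theta$, write $Ts$ for the function $x\mapsto T(s_\cdot(x))$.

**Definition 2.** Let $\mathcal C$ be the cone of continuous linear functionals $T$ on $C_0^2(\mathbb R^p)$ such that $T(\varphi)\ge0$ whenever $\varphi\ge0$ on $\Theta$ and $\varphi(\theta_1)=\dots=\varphi(\theta_k)=0$. Let $Z$ be the centered Gaussian field with covariance $P[s_\theta s_{\theta'}]$, and define
$$T_Z=\arg\max_{T\in\mathcal C}\Big\{T(Z)-\tfrac12\|Ts\|_{L^2(P)}^2\Big\}.\tag{3}$$

**Theorem 1.** *Assume (A1)–(A3). Almost surely $T_Z$ is unique and has the form*
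$$T_Z(\varphi)=\sum_{j=1}^k\big(a_j\varphi(\theta_j)+b_j\cdot\nabla\varphi(\theta_j)\big)+\sum_{l=1}^Nw_l\varphi(u_l),\tag{4}$$
*where $w_l>0$ and the $u_l$ are distinct points of $\Theta\setminus\{\theta_1,\dots,\theta_k\}$. We have $\mathbb EN<\infty$, and $\mathbb P(N\ge m)>0$ for every $m$.*

*With probability tending to one,*
$$\hat G=\sum_{j=1}^k\hat\pi_j\delta_{\hat\theta_j}+\frac1{\sqrt n}\sum_{l=1}^{N_n}\hat w_l\delta_{\hat u_l}.\tag{5}$$
*Jointly in distribution,*
$$\sqrt n(\hat\theta_j-\theta_j)\to b_j/\pi_j,\qquad \sqrt n(\hat\pi_j-\pi_j)\to a_j-\pi_jT_Z(\chi),\qquad N_n\to N,$$
*and the unordered list $(\hat w_l,\hat u_l)_l$ converges to $(w_l,u_l)_l$.*

In particular, $W_1(\hat G,G^*)=O_P(n^{-1/2})$. If $g$ and $\nabla_\theta g$ are bounded, then also $\sup_x|f_{\hat G}(x)-f(x)|=O_P(n^{-1/2})$. These rates are pointwise in $G^*$, so they do not conflict with the slower local minimax rates of [3, 8].

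The important feature of (4) is that it has no second derivatives, although $\mathcal C$ contains them. A split at scale $n^{-1/4}$ would produce such a term. The limiting optimality function would then have zero curvature at $\theta_j$ in some direction. Since that function is maximal at $\theta_j$, its third derivative in the same direction would also vanish. This extra equation holds with probability zero.

### 3.2 Consistency of the Labels

**Theorem 2.** *Assume (A1)–(A3). Then*
$$\max_{i\le n}\max_{j\le k}\left|\frac{\hat\pi_jg(X_i|\hat\theta_j)}{f_{\hat G}(X_i)}-\rho_j(X_i)\right|\to0\quad\text{in probability},\tag{6}$$
*and with probability tending to one no observation is labeled with any $\hat u_l$. If every component is visible, then*
$$\mathbb P\big(\hat k(\hat G)=k\big)\to1.$$
*If the Bayes label is unique $P$-almost surely, the fraction of observations whose label differs from it tends to zero in probability.*

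### 3.3 Step Functions

On a grid, the mass of a component is shared among neighboring cells, and two of the shares can be nearly equal. A random shift prevents this. Write $\Theta=\prod_i[\alpha_i,\beta_i]$, let $V$ be uniform on $[0,1]^p$ and independent of the data, and put
$$\Gamma_h=\prod_{i=1}^p\Big(\{\alpha_i,\beta_i\}\cup\big(h(\mathbb Z+V_i)\cap[\alpha_i,\beta_i]\big)\Big).$$

**Theorem 3.** *Assume (A1)–(A3). Let $0<h_n=O(n^{-1/2})$, and let $\tilde G$ maximize the likelihood over distributions on $\Gamma_{h_n}$. Then $\mathbb P(\hat k(\tilde G)\le k)\to1$. If every component is $(p+1)$-dominant, then $\mathbb P(\hat k(\tilde G)=k)\to1$.*

The factor $p+1$ arises because, in the limit, each component is shared among $p+1$ grid points, and only the largest share competes for labels. The shares also displace the cluster boundaries, so Theorem 3 concerns only the count.

### 3.4 The Range of the Parameter

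A surplus atom has weight of order $n^{-1/2}$. To win an observation it needs a likelihood ratio of order $\sqrt n$, which (A2) excludes. The next theorem shows that this condition marks a real transition.

**Theorem 4.** *Let $g(x|\lambda)=\lambda e^{-\lambda x}$ on $[0,\infty)$ and $\Theta=[\lambda_-,\lambda_+]$, where $0<\lambda_-<1<\lambda_+$. Let $G^*=\delta_1$.*

*(a) If $\lambda_->1/2$, then $\mathbb P(\hat k(\hat G)=1)\to1$.*

*(b) If $\lambda_-<1/2$, then $\liminf_n\mathbb P(\hat k(\hat G)\ge2)>0$.*

For any $q<2$, one can take $\lambda_-<1/2$ and $U$ so that $B\in L^q(P)$. Thus the exponent in (A2) cannot be lowered.

## 4 Examples

**Location families.** Let $g(x|\theta)=g_0(x-\theta)$ on $\mathbb R^p$, with $g_0$ smooth and positive. If $T*g_0=0$, the Fourier transform of $T$ vanishes near the origin. It is entire, so $T=0$ and (A3) holds. For bounded $U$, the envelope is bounded for Student and product logistic densities. For a Gaussian with known covariance it is at most $Ce^{C|x|}$. Hence any box containing the true means in its interior may be used.

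**Poisson families.** Take products of $p$ Poisson laws, with $U$ relatively compact in $(0,\infty)^p$. Then $B(x)\le C^{1+|x|}$, which gives (A2). A distribution as in (A3) annihilates $e^{-\sum_i\theta_i}$ times every polynomial. Such functions are dense in $C^3$ on compact boxes, so (A3) holds.

**Exponential densities.** If $T(\lambda e^{-\lambda x})$ vanishes, differentiation at $x=0$ shows that $T$ annihilates $\lambda$ times every polynomial. This gives (A3). Condition (A2) holds for a sufficiently small neighborhood $U$ of $\Theta$ when $\lambda_-$ exceeds half the smallest true rate.

## 5 Closing Comments

Under the stated conditions, the convex program overfits in a way that the labels ignore: it adds light atoms and leaves the true components whole. This justifies the cluster count proposed in [20] for correctly specified finite mixtures.

The results are asymptotic and concern exact maximizers. They do not cover unbounded parameter sets, unknown Gaussian covariances, candidate atoms taken from the sample itself, or the pruning heuristic of [20]. Theorem 4 leaves the case $\lambda_-=1/2$ open.

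## References

[1] J.-M. Azaïs, É. Gassiat and C. Mercadier. The likelihood ratio test for general mixture models with or without structural parameter. *ESAIM Probab. Stat.*, 13, 2009.

[2] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[3] J. Chen. Optimal rate of convergence for finite mixture models. *Ann. Statist.*, 23, 1995.

[4] V. Duval and G. Peyré. Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.*, 15, 2015.

[5] É. Gassiat and R. van Handel. Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory*, 59, 2013.

[6] A. Guha, N. Ho and X. Nguyen. On posterior contraction of parameters and interpretability in Bayesian mixture modeling. *Bernoulli*, 27, 2021.

[7] Y. Han, Y. Shen and Y. Wu. Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566, 2026.

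[8] P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, 46, 2018.

[9] O. Kallenberg. *Foundations of Modern Probability*. Second edition, Springer, 2002.

[10] C. Keribin. Consistent estimation of the order of mixture models. *Sankhyā A*, 62, 2000.

[11] J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.*, 27, 1956.

[12] D. Lashkari and P. Golland. Convex clustering with exemplar-based models. In *NIPS*, 2007.

[13] B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Ann. Statist.*, 11, 1983.

[14] T. Manole and A. Khalili. Estimating the number of components in finite mixture models via the Group-Sort-Fuse procedure. *Ann. Statist.*, 49, 2021.

[15] M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, 28, 2000.

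[16] J. W. Miller and M. T. Harrison. Inconsistency of Pitman–Yor process mixtures for the number of components. *J. Mach. Learn. Res.*, 15, 2014.

[17] Y. Polyanskiy and M. Sellke. Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior. arXiv:2503.20193, 2025.

[18] Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

[19] J. Rousseau and K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. B*, 73, 2011.

[20] Y. Xu, Y. Zhu and Z. Zhang. Convex approximation to mixture models using step functions. Preprint, 2013.

[21] Y. Zhang and S. Volgushev. Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087, 2026.

---

# Supplement: Proofs

We first prove four lemmas and then the theorems. Conditions (A1)–(A3) are assumed until the proof of Theorem 4.

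Write $P_n$ for the empirical measure and $\hat f=f_{\hat G}$. The Sobolev space $\mathbb H=H^{p+3}(\mathbb R^p)$ embeds continuously in $C_0^3$. After multiplying $B$ by a constant, we may assume that $B\ge1$ and that $B(x)$ bounds the $\mathbb H$ and $C^3$ norms of $s_\cdot(x)$.

Let $\|\cdot\|_*$ be the norm dual to $C_0^2$, so that $|Ts|\le\|T\|_*B$. Norms and inner products of functions of $x$ are those of $L^2(P)$. Define $\mathcal KT\in\mathbb H$ by $(\mathcal KT)(\theta)=P[s_\theta\,Ts]$. Then $T'(\mathcal KT)=\langle T's,Ts\rangle$.

The *score* of an atom $\theta$ of weight $\omega$ at $x$ is $\omega s_\theta(x)$. Labels maximize the score. A *face* of $\Theta$ is a relatively open face, including the interior and the vertices.

**Lemma 1.** *We have $\|T\|_*\le C\,P|Ts|$ on $\mathcal C$. For each $y\in C_0^2$, the maximum*
$$\Phi(y)=\max_{T\in\mathcal C}\{T(y)-\tfrac12\|Ts\|^2\}$$
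*is attained at a unique $T_y$. The map $y\mapsto T_y$ is weak-star continuous, $\|T_y\|_*\le C\|y\|_{C^2}$, and*
$$\|T_ys-T_{y'}s\|^2\le(T_y-T_{y'})(y-y').\tag{S1}$$
*A functional $T\in\mathcal C$ equals $T_y$ if $F=y-\mathcal KT$ satisfies*
$$F\le0\text{ on }\Theta,\qquad F(\theta_j)=0\text{ for all }j,\qquad T(F)=0.\tag{S2}$$

*Proof.* Elements of $\mathcal C$ annihilate functions that vanish on $\Theta$, so they are supported in $\Theta$. Choose smooth bumps $\chi_j$ with disjoint supports, equal to one near $\theta_j$. Put
$$J\varphi=\sum_j\chi_j\big(\varphi(\theta_j)+\nabla\varphi(\theta_j)\cdot(\theta-\theta_j)\big),\qquad q=\chi\prod_j|\theta-\theta_j|^2.$$
If $\|\varphi\|_{C^2}\le1$, then $|\varphi-J\varphi|\le Cq$ on $\Theta$, and hence $|T(\varphi-J\varphi)|\le CT(q)$. Since $J$ has finite rank, $\|T\|_*$ is controlled on $\mathcal C$ by the values of $T$ at finitely many fixed functions.

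A sequence in $\mathcal C$ of norm one therefore has a nonzero weak-star limit point $T\in\mathcal C$. If $P|T_ms|\to0$ along such a sequence, dominated convergence gives $Ts=0$, contradicting (A3). This proves the first bound.

That bound and weak-star compactness give existence of $T_y$. Together with $\Phi(y)\ge0$, it also gives the bound on $T_y$. Strict concavity, which follows from (A3), gives uniqueness. The maximizer is characterized by
$$(T-T_y)(y-\mathcal KT_y)\le0\quad\text{for all }T\in\mathcal C.$$
This shows that (S2) is sufficient. Adding the inequalities for $y$ and $y'$ gives (S1). Continuity follows from (S1), boundedness and (A3). ∎

Define the optimality function
$$F_n(\theta)=\sqrt n\,\big(P_n[s_\theta f/\hat f]-\chi(\theta)\big).$$
By (2), it is nonpositive on $\Theta$ and zero on $\operatorname{supp}\hat G$.

**Lemma 2.** *The samples of sizes $n=1,2,\dots$, the field $Z$ and a standard normal variable $\xi$ can be realized on one probability space so that almost surely:*

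*(a) $n^{-1/2}\max_iB(X_i)\to0$ and $\max_i|\hat f(X_i)/f(X_i)-1|\to0$;*

*(b) $T_n=\sqrt n(\hat G-G^*)+\xi G^*$ is bounded and converges weak-star to $T_Z$;*

*(c) $F_n\to F=Z-\mathcal KT_Z$ in $\mathbb H$, and $(T_Z,F)$ satisfies (S2).*

*Proof.* The Hilbert space central limit theorem gives $Z_n^\circ=\sqrt n(P_ns-\chi)\to Z^\circ$ in distribution in $\mathbb H$. By (A2) and the law of large numbers, the following limits hold in probability, the first two in $\mathbb H\otimes\mathbb H$:
$$P_n[s\otimes s]\to P[s\otimes s],\quad P_n\Big[\frac{s\otimes s}B\Big]\to P\Big[\frac{s\otimes s}B\Big],\quad P_nB^2\to PB^2,\quad \frac{\max_iB(X_i)}{\sqrt n}\to0.\tag{S3}$$
By the Skorokhod representation and transfer theorems [9], we can realize the samples so that all five limits hold almost surely. Take $\xi$ independent of them and set $Z=Z^\circ+\xi\chi$. This field has the covariance in Definition 2. The rest of the argument is pathwise.

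Put $\Delta=\hat G-G^*\in\mathcal C$ and $r=\Delta s=\hat f/f-1$. Integrating (2) against $G^*$ gives $P_n[r/(1+r)]\ge0$. Since $0<1+r\le B$,
$$n^{-1/2}\Delta(Z_n^\circ)=P_nr\ge P_n\frac{r^2}{1+r}\ge P_n\frac{r^2}B\ge\frac{(P|r|)^2}{PB}-o(1)\|\Delta\|_*^2.$$
Lemma 1 now gives $\|\Delta\|_*=O(n^{-1/2})$. This proves (a) and the boundedness of $T_n$. Since $\mathcal KG^*=\chi$, (S3) also gives
$$F_n=Z_n^\circ-\sqrt n\,P_n\Big[\frac{s\,r}{1+r}\Big]=Z-\mathcal KT_n+o(1)\quad\text{in }\mathbb H.$$

Along any subsequence on which $T_n\to T$ weak-star, we have $T\in\mathcal C$ and $F_n\to F=Z-\mathcal KT$ in $\mathbb H$. Thus $F\le0$ on $\Theta$. Moreover,
$$T_n(F_n)=-(\sqrt n-\xi)\sum_j\pi_jF_n(\theta_j)$$
is bounded and eventually nonnegative. Hence $F(\theta_j)=0$ for all $j$, and $T(F)\ge0$. The definition of $\mathcal C$ gives $T(F)\le0$. So (S2) holds and $T=T_Z$. ∎

Away from $\theta_1,\dots,\theta_k$, the distribution $T_Z$ is positive and is therefore a measure. Let $N\in\{0,1,\dots,\infty\}$ be its number of support points there.

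**Lemma 3.** *$\mathbb EN<\infty$, and $\mathbb P(N\ge m)>0$ for every $m$.*

*Proof.* Let $(e_i)$ be an orthonormal basis of $L^2(P)$, and put $\zeta_i=P[e_is]$. Then $\sum_i\|\zeta_i\|_{\mathbb H}^2=P\|s\|_{\mathbb H}^2<\infty$. We may therefore take $Z=\sum_iz_i\zeta_i$ with independent standard normal $z_i$.

Put $A_i(y)=\langle T_ys,e_i\rangle=T_y(\zeta_i)$. By (S1), $t\mapsto A_i(y+t\zeta_i)$ is nondecreasing and 1-Lipschitz. It is a continuous subgradient, and hence the derivative, of the convex function $t\mapsto\Phi(y+t\zeta_i)$. By Fubini's theorem, its derivative $D_i\ge0$ at $t=0$, $y=Z$ exists almost surely. Gaussian integration by parts gives
$$\mathbb E\sum_{i\le m}D_i=\mathbb E\sum_{i\le m}z_iA_i(Z)=\mathbb E\,T_Z\Big(\sum_{i\le m}z_i\zeta_i\Big)\le C\,\mathbb E\|Z\|_{\mathbb H}^2.$$
For the first claim it thus suffices to show that $N\le\sum_iD_i$.

Suppose that $N\ge m$. Choose nonnegative smooth bumps $\psi_1,\dots,\psi_m$ around $m$ support points, with disjoint supports that avoid the $\theta_j$. The functionals $\varphi\mapsto T_Z(\psi_l\varphi)$ span an $m$-dimensional space $\mathcal L$. For small $S\in\mathcal L$ we have $T_Z+S\in\mathcal C$, because multiplication by $1+\sum_lt_l\psi_l$ preserves nonnegativity when the $t_l$ are small. Optimality then gives $S(Z)=\langle T_Zs,Ss\rangle$ on $\mathcal L$.

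Let $\Pi$ be the orthogonal projection onto $\{Ss:S\in\mathcal L\}$. It has rank $m$ by (A3). Testing with $T_Z+S$, where $Ss=t\Pi e_i$, gives for small $t$
$$\Phi(Z+t\zeta_i)\ge\Phi(Z)+tA_i(Z)+\tfrac12t^2\|\Pi e_i\|^2.$$
Hence $D_i\ge\|\Pi e_i\|^2$, and $\sum_iD_i\ge m$.

For the second claim, let $T_0$ be a sum of $m$ unit masses at distinct points of $\Theta\setminus\{\theta_j\}$. Then $T_{\mathcal KT_0}=T_0$. By homogeneity and continuity, $t^{-1}T_{Z+t\mathcal KT_0}\to T_0$ as $t\to\infty$. So, for some $t$, the functional $T_{Z+t\mathcal KT_0}$ has at least $m$ support points outside $\{\theta_j\}$ with positive probability. The shift adds the square-summable sequence $t\langle T_0s,e_i\rangle$ to $(z_i)$. By the Cameron–Martin theorem it preserves null sets. ∎

**Lemma 4.** *Almost surely:*

*(a) every $\nabla^2F(\theta_j)$ is negative definite, and $T_Z$ has the form (4);*

*(b) the zeros of $F$ in $\Theta$ are exactly the $\theta_j$ and the $u_l$;*

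*(c) at each $u_l$, the Hessian of $F$ along its face is negative definite, and the derivative in each coordinate fixed on that face is nonzero;*

*(d) $\operatorname{tr}(R\nabla^2F(\theta_j))\ne0$ for every $j$ and every nonzero symmetric integer matrix $R$.*

*Proof.* We use Bulinskaya's lemma [2, Proposition 6.11]. Suppose that a random field from an open subset of $\mathbb R^m$ to $\mathbb R^{m'}$, with $m'>m$, has $C^1$ paths and one-point densities that are locally uniformly bounded. Then almost surely it has no zero.

By Lemma 3, $T_Z$ is the sum of $\sum_lw_l\delta_{u_l}$ and a distribution of order at most two supported on $\{\theta_j\}$. Thus it has the form (4) with additional terms $\operatorname{tr}(\Sigma_j\nabla^2\varphi(\theta_j))$, where $\Sigma_j$ is symmetric. Testing on a small bump times $(v\cdot(\theta-\theta_j))^2$ shows that $\Sigma_j\succeq0$.

By (S2), $\nabla F(\theta_j)=0$ and $H_j=\nabla^2F(\theta_j)\preceq0$. Every term of $T_Z(F)$ is therefore nonpositive, and their sum is zero. It follows that $F(u_l)=0$ and $\operatorname{range}\Sigma_j\subset\ker H_j$.

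Let $d_j=\dim\ker H_j$. After a permutation of coordinates, this kernel is spanned by the columns of a $p\times d_j$ matrix $M_j$ whose top block is the identity. Then $\Sigma_j=M_jS_jM_j^\top$ with $S_j$ symmetric. Fix $N$, the faces containing the $u_l$, the $d_j$ and the permutations. There are countably many such choices. For each choice we obtain a square system:

| Unknowns | Equations | Number of each |
|---|---|---|
| $a_j,b_j$ | $F$ and $\nabla F$ vanish at $\theta_j$ | $p+1$ |
| $w_l$, and $u_l$ in a face of dimension $q$ | $F$ and its gradient along the face vanish at $u_l$ | $q+1$ |
| $S_j$ | $M_j^\top H_jM_j=0$ | $d_j(d_j+1)/2$ |
| bottom block of $M_j$ | the last $p-d_j$ rows of $H_jM_j$ vanish | $d_j(p-d_j)$ |

Let $\tau$ collect the unknowns, with all the points $u_l,\theta_j$ distinct. The system reads $\Lambda_\tau(Z-\mathcal KT^\tau)=0$, where $T^\tau$ is the functional they define and $\Lambda_\tau$ is a list of derivative evaluations. These evaluations are linearly independent. For the last two rows, this holds because they are distinct entries of the Hessian in a basis extending the columns of $M_j$.

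By (A3), any independent list of evaluations of order at most three maps $Z$ to a nondegenerate Gaussian vector. In each case below, its covariance is continuous in the unknowns and the system has $C^1$ paths. Bulinskaya's lemma therefore excludes every event that adds more independent equations than unknowns.

(a) Suppose $d_j\ge1$, and let $v$ be the first column of $M_j$. The function $t\mapsto F(\theta_j+tv)$ is nonpositive on both sides of zero, because $\theta_j$ is interior. Its value and first two derivatives vanish at zero. Hence $\partial_v^3F(\theta_j)=0$. This adds one equation and no unknown. So almost surely every $d_j$ is zero, and then every $\Sigma_j$ is zero.

From now on take all $d_j=0$.

(b) A further zero on a face of dimension $q$ is a maximum. It adds $q+1$ equations and $q$ unknowns.

(c) A vanishing derivative in a fixed coordinate adds one equation. A null vector of the Hessian along a face of dimension $q$, normalized to have one coordinate equal to one, adds $q$ equations and $q-1$ unknowns.

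(d) Each of the countably many matrices $R$ adds one equation. ∎

### Proof of Theorem 1

Lemmas 1, 3 and 4 give the statements about $T_Z$. For the rest, work on the space of Lemma 2.

Choose small disjoint neighborhoods of the zeros of $F$. Outside them $F$ is bounded above on $\Theta$ by a negative number, so eventually $\hat G$ has no mass there. Inside each neighborhood, use Lemma 4 and the $C^2$ convergence of $F_n$. The nonzero derivatives in the fixed coordinates force every maximizer of $F_n$ onto the face of the limiting zero. On that face $F_n$ is strictly concave. Thus $\hat G$ has at most one support point in each neighborhood.

Apply $T_n\to T_Z$ to a bump around $u_l$. There is an atom $\hat u_l\to u_l$, and $\sqrt n$ times its weight tends to $w_l$. Next apply it to a bump around $\theta_j$, and to that bump times $\theta-\theta_j$. There is an atom $\hat\theta_j$, and
$$\sqrt n(\hat\pi_j-\pi_j)+\xi\pi_j\to a_j,\qquad\sqrt n\,\hat\pi_j(\hat\theta_j-\theta_j)\to b_j.$$
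Finally $T_n(\chi)=\xi$, so $\xi=T_Z(\chi)$. These almost sure limits imply the joint convergence in distribution. ∎

### Proof of Theorem 2

On the space of Lemma 2, the total score of the $\hat u_l$ at any observation is $O(n^{-1/2})\max_iB(X_i)=o(1)$. The same bound applies to $|\hat\pi_js_{\hat\theta_j}(X_i)-\rho_j(X_i)|$. Together with Lemma 2(a), this gives (6).

At every observation some $\rho_j$ is at least $1/k$, so no $\hat u_l$ wins. Moreover, for each $\gamma>0$, with probability tending to one the Bayes label is assigned wherever its posterior probability exceeds all others by $\gamma$.

A visible component has such a margin on a set of positive probability for some $\gamma$. This set contains an observation with probability tending to one, which proves consistency of $\hat k$. The last claim follows from the law of large numbers on letting $\gamma\downarrow0$. ∎

### Proof of Theorem 3

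Work on the space of Lemma 2 and write $h=h_n$. Constants may depend on the sample path, but not on $n$ or the shift. Let $v_1,\dots,v_{k+N}$ be the atoms of $\hat G$, and let $d(\theta)$ be the distance to the nearest one. Lemma 4 and $C^2$ convergence give $F_n\le-c\,d^2$ on $\Theta$ for large $n$.

*Step 1: comparison with $\hat G$.* For any $G$, put $\eta=f_G/\hat f-1$. Then
$$nP_n\log(\hat f/f_G)=\sqrt n\int(-F_n)\,dG+nP_n[\eta-\log(1+\eta)],\tag{S4}$$
and both terms are nonnegative.

Replace each atom of $\hat G$ by a distribution on the corners of its grid cell with the same barycenter. These corners lie in the closure of the atom's face. For the resulting $G$, the first term of (S4) is $O(\sqrt nh^2)$. Also $|\eta|\le Ch^2B$ on the sample, so the second term is $O(nh^4)=O(\sqrt nh^2)$. By optimality, both terms are $O(\sqrt nh^2)$ for $\tilde G$.

Write $\tilde f=f_{\tilde G}$. On the sample, $1+\eta\le2B$, and hence $\eta-\log(1+\eta)\ge\eta^2/(4B)$. We obtain
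$$\int d^2\,d\tilde G\le Ch^2,\qquad P_n\frac{(\tilde f-\hat f)^2}{f^2B}=o(h^2).\tag{S5}$$

Partition $\Theta$ into the Voronoi regions $E_m$ of the $v_m$. Put
$$\alpha_m'=\tilde G(E_m)-\hat G\{v_m\},\qquad\beta_m'=\int_{E_m}(\theta-v_m)\,d\tilde G.$$
Taylor's theorem gives
$$(\tilde f-\hat f)/f=\sum_m(\alpha_m's_{v_m}+\beta_m'\cdot\nabla s_{v_m})+O(h^2B).$$
By (S3) and (A3), the Gram matrix of the functions $s_{v_m},\nabla s_{v_m}$ under the measure $B^{-1}P_n$ has a positive definite limit. So (S5) gives $\alpha_m',\beta_m'=o(h)$.

It follows that $|\tilde f-\hat f|/f\le o(n^{-1/2})B$. Hence the optimality function $\tilde F_n$ of $\tilde G$ also converges to $F$ in $\mathbb H$.

*Step 2: the shares of one component.* Fix $j$. The vector $y=V-\hat\theta_j/h$ modulo $\mathbb Z^p$ is uniform and independent of the data. We may therefore realize the shifts for all $n$ using a single uniform $y$.

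Let $\mu_n$ be the law of $(\theta-\hat\theta_j)/h$ under $\tilde G$ conditioned on the region of $\hat\theta_j$. By Step 1, its second moments are bounded and its mean tends to zero. Every subsequence thus has a further subsequence converging in total variation to a law $\mu$ on $\mathbb Z^p+y$ with mean zero.

We claim that the support of $\mu$ is affinely independent. Otherwise take a minimal dependent subset, with nonzero integer coefficients satisfying $\sum c_z=0$ and $\sum c_zz=0$. The matrix $R=\sum c_zzz^\top$ is invariant under translation of the points, so it has integer entries.

To see that $R\ne0$, fix one point $z_0$ of the subset and divide the others into two nonempty groups. By minimality, each group is annihilated by an affine function equal to one at $z_0$. If $R=0$, the coefficients annihilate every quadratic polynomial. Applying them to the product of these two affine functions would give $c_{z_0}=0$.

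Along the subsequence, the points $\hat\theta_j+hz$ are eventually atoms of $\tilde G$. Hence $\sum c_z\tilde F_n(\hat\theta_j+hz)=0$. Dividing by $h^2$ and taking limits gives $\operatorname{tr}(R\nabla^2F(\theta_j))=0$. This contradicts Lemma 4(d) and proves the claim.

For almost every $y$, the point $-y$ lies in no proper affine subspace spanned by lattice points, and its barycentric coordinates in every lattice simplex are distinct. Thus $\mu$ has $p+1$ atoms with distinct weights. The largest is at least $1/(p+1)$.

*Step 3: labels.* The regions of the $\hat u_l$ have total $\tilde G$-mass $O(n^{-1/2})$, so their scores vanish uniformly on the sample. An atom $\theta$ of weight $\omega$ in the region of $\hat\theta_j$ satisfies $\omega d(\theta)\le Ch$ by (S5). Its score is therefore
$$(\omega/\pi_j)\rho_j(X_i)+o(1),$$
uniformly over atoms and observations.

By (S5), each of these $k$ regions contains an atom with weight bounded below. So every winning score is bounded below, and a winner from region $j$ requires $\rho_j(X_i)$ to be bounded below. By Step 2, only the heaviest atom of that region can then win. This holds for all large $n$, since every subsequence has a further subsequence on which it holds.

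Applying the argument to each $j$ gives $\hat k(\tilde G)\le k$ with probability tending to one. Finally, region $j$ wins wherever $\rho_j/(p+1)$ exceeds $\max_{l\ne j}\rho_l$ by a fixed margin. Under $(p+1)$-dominance, such an observation exists with probability tending to one. ∎

### Proof of Theorem 4

Part (a) follows from Theorem 2 and Section 4. For (b), use the parameter $t=1-\lambda$, so that the likelihood ratio is $s_t(x)=(1-t)e^{tx}$. Put
$$\beta=1-\lambda_-,\qquad\varepsilon=(\beta-\tfrac12)/10,\qquad t_0=\tfrac12-\varepsilon,\qquad t_1=\tfrac12+3\varepsilon,\qquad L=\log n.$$
Note that $0<\varepsilon<1/20$. Let $r=\hat f/f-1$ and $m=|\int t\,d\hat G|+\int t^2\,d\hat G$.

*Step 1: a preliminary rate.* Separate the atoms according to whether $|t|\le1/(1+x)$. Expand $s_t(x)$ in $t$ on that set, and use $1+|t|(1+x)\le2t^2(1+x)^2$ off it. With $I(x)=\int_{|t|>1/(1+x)}s_t(x)\,d\hat G$, this gives
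$$r=I+O((1+x)^2m),\qquad|r'|\le CI+C(1+x)^2m.$$
Hence $|r'|\le C|r|+C(1+x)^2m$.

Let $Q=P[r^2/(2+r)]$. The expectations of $1,e^{-X},e^{-2X}$ under $g(\cdot|\lambda)$ span all functions $q(\lambda)/((\lambda+1)(\lambda+2))$ with $\deg q\le2$. Taking $q=t^2$ and $q=t$ shows that $m\le CP|r|\le C\sqrt Q$. Thus $\psi=r/(2+r)$ satisfies $P\psi'^2\le CQ$.

We have $P\psi=-Q/2$. Also $P_n[1/(1+r)]\le1$ by (2), so Jensen's inequality gives $P_n\psi\ge0$. If $S_n$ is the empirical survival function, integration by parts and the Cauchy–Schwarz inequality give
$$Q/2\le(P_n-P)\psi\le C\sqrt Q\,\Big(\int_0^\infty(S_n(x)-e^{-x})^2e^x\,dx\Big)^{1/2}.$$
The integral over $[0,2L]$ has mean at most $2L/n$. The remainder equals $n^{-2}$ with probability tending to one. Therefore $m\le L^{3/4}n^{-1/2}$ with probability tending to one.

Write $r=r_0+r_+$, where $r_+=\int_{t\ge t_0}s_t\,d\hat G$. Taylor's theorem and $s_t(x)\ge(1-t)(1+tx)$ give
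$$-C(1+x)^2m\le r_0(x)\le C(1+x)^2m\,e^{t_0x}.\tag{S6}$$

*Step 2: an event of positive probability.* Let $A$ be a large constant. Below, $c$ and $C$ do not depend on $A$, and $n\to\infty$ with $A$ fixed. Condition on the event that exactly one observation exceeds $L$, and that it equals $x^*=L+a$ with $a\in[A,A+1]$. The probability of this event has a positive limit.

The other observations are then independent exponentials conditioned to lie in $[0,L]$. Let $\sum'$ denote summation over them, and put $y_i=L-X_i$. The $y_i$ have intensity $e^y\,dy$ on $[0,L]$. Define
$$M(t)=\sum\nolimits'e^{-ty_i}-\int_0^Le^{(1-t)y}\,dy,\qquad v(t)=\int_0^Le^{(1-2t)y}\,dy.$$
There are constants $C$ and $j_0$ such that, with conditional probability at least $1/2$, all of the following hold:

1. $|M|\le C$ on the complex disc $\mathbb D=\{|t-1|\le\frac12-2\varepsilon\}$.
2. $|M|\le Cv$ on $[t_0,t_1]$.
3. $\sum'e^{-(1+\varepsilon)y_i}\le C$ and $\sum'(1+X_i)^2e^{t_1X_i}\le Cn$.
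4. For every integer $j\in[j_0,L-1]$, at least $e^j$ of the $y_i$ lie in $[j,j+1]$.

For 1, use $\mathbb E|M(t)|^2\le v(\operatorname{Re}t)$ and Cauchy's formula on the circle $|t-1|=\frac12-\varepsilon$.

For 2, we also have $\mathbb E|M'|^2\le v''/4$. A nonnegative log-concave variable has second moment at most twice its squared mean, so $vv''\le2v'^2$. Thus $\mathbb E|(M/v)'|\le2|v'|v^{-3/2}$. Since $v$ is decreasing and bounded below, the integral of this bound over $[t_0,t_1]$ is bounded, as is $\mathbb E|M(t_1)|/v(t_1)$.

Property 3 follows from Markov's inequality. For 4, Chebyshev's inequality bounds the $j$th failure probability by $Ce^{-j}$.

Assume 1–4, the bound on $m$ from Step 1, and $\min_iX_i\le1$. The unconditional probability of all these events stays bounded away from zero. By (S6), $|r_0(L-y)|\le o(1)e^{-t_0y}$ for $-a\le y\le L$, and $r\ge-1/2$ on the sample.

*Step 3: the fit at $x^*$ is large.* Put $R=1+r(x^*)$ and $r_i=r(X_i)$. Consider the entire function
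$$D(t)=n^{-t}\Big(\sum_{i=1}^n\frac{s_t(X_i)}{1+r_i}-n\Big)=-1+(1-t)\Big(M(t)-\sum\nolimits'\frac{e^{-ty_i}r_i}{1+r_i}+\frac{e^{ta}}R\Big).\tag{S7}$$
By (2), $D(\beta)\le0$ and $D$ vanishes at every atom. Also $D(1)=-1$.

We have $r_+(X_i)\le Re^{-t_0(a+y_i)}$. By property 3, the primed sum in (S7) has modulus at most $C(1+Re^{-t_0a})$ on $\mathbb D$. Thus $D(\beta)\le0$ gives $e^{\beta a}/R\le C(1+Re^{-t_0a})$, and hence
$$R\ge c\,e^{(\beta+t_0)a/2}=c\,e^{(t_1+3\varepsilon/2)a}.\tag{S8}$$
Take $A$ large enough that $R\ge e^{t_1a}$.

We count zeros by Jensen's formula, as in [18]. Since $|D|\le C(R+e^{2a})$ on $\mathbb D$, there are at most $C\log R$ atoms in $(t_1,\beta]$. Since $|D|\le n^C$ on $\{|t-1|\le2\lambda_+\}$, there are at most $CL$ atoms in all.

*Step 4: the atoms in $[t_0,t_1]$ contribute little.* Let $R_1$ be their total score at $L$. We show that $R_1\le C$. If there are such atoms, let $t$ be the largest. Then $r_+(L-y)\ge R_1e^{-ty}$ for $0\le y\le L$.

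Use $D(t)=0$, properties 2 and 3, and the lower bound in (S6). They give
$$\sum\nolimits'e^{-ty_i}\min(1,R_1e^{-ty_i})\le Cv(t)+Cmn^{1-t}\le Cv(t).$$
The last inequality uses $v(t)\ge Ln^{1/2-t}$, which follows from Jensen's inequality.

Fix an integer $b\ge j_0$ and suppose that $R_1\ge e^{t_0b}$. By property 4, for large $n$ the left side is at least
$$c\,e^{t_0b}\int_b^Le^{(1-2t)y}\,dy\ge c\,e^{(1/2-7\varepsilon)b}v(t).$$
This is impossible for a sufficiently large $b$ that does not depend on $A$. Hence $R_1\le C$.

*Step 5: two labels are used.* The scores at $x^*$ sum to $R$. By Step 4, the atoms with $t\le t_1$ contribute at most $2+Ce^{t_1a}$. By (S8), this is less than $R/2$ for large $A$. Some atom with $t>t_1$ therefore has score at least $R/(C\log R)$, which exceeds $2+Ce^{t_1a}$ for large $A$. So $x^*$ is labeled with an atom satisfying $t>t_1$.

At the smallest observation, every such atom has score at most $Cm=o(1/L)$. The scores there sum to at least $1/2$, and there are at most $CL$ atoms. Hence the smallest observation has a different label, and $\hat k(\hat G)\ge2$. ∎
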